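\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal state certification with gentle quantum probes\\ and a separation of gentleness from privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally gentle measurement extracts a classical outcome from each copy of a quantum state and moves that copy by at most $\alpha$ in trace distance. We study state certification when the measuring apparatus, called a probe, may be stored and read out together with other probes. Each copy meets one fresh probe and must stay $\alpha$-close to its initial state, whatever the readout shows. Let $\alpha$ and $\epsilon$ be below universal constants. We prove that distinguishing the maximally mixed state in dimension $d$ from all $\epsilon$-far states takes $\Theta\big(d^2/(\alpha^2\epsilon^2\sqrt{\min\{t,d\}})\big)$ copies when the probes are chosen adaptively and read out in batches of size $t$. With unlimited quantum memory this is $\Theta(d^{3/2}/(\alpha^2\epsilon^2))$, which has the same dependence on $d$ as destructive single-copy testing. The same rates hold for locally differentially private channels with quantum output. Nevertheless, the equivalence of gentleness and privacy, known for classical outcomes, fails for probes. On the states spanned by $\lfloor\alpha^{-2}\rfloor$ anticommuting observables, with both constraints imposed on all inputs, the copy complexity is of order $\alpha^{-3}\epsilon^{-2}$ for private channels, $\alpha^{-7/2}\epsilon^{-2}$ for gentle probes (up to a factor $\sqrt{\log(1/\alpha)}$), and $\alpha^{-4}\epsilon^{-2}$ for gentle measurements.
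\end{abstract}

\section{Introduction}

Learning about a quantum system disturbs it. If the copies of a state are needed again after a test, one wants to know how many additional copies are required to keep the disturbance small. We consider this question for state certification. Given $n$ copies of an unknown state $\rho$ on $\C^d$ and a known state $\rho_0$, the task is to test
\begin{equation}\label{eq:test}
H_0:\rho=\rho_0\qquad\text{vs.}\qquad H_1:\norm{\rho-\rho_0}_{Tr}>\epsilon .
\end{equation}

\citet{BJS26a} studied \eqref{eq:test} for measurements that move every copy by at most $\alpha$, for every outcome. For $\rho_0=\id/d$ they proved the rate $\Theta(d^3/(\alpha^2\epsilon^2))$ for fixed measurements and the lower bound $\Omega(d^2/(\alpha^2\epsilon^2))$ for randomized ones. Their analysis rests on an equivalence between gentle and locally differentially private measurements.

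A physical measurement has two steps: a probe is coupled to the system, and the probe is read. In the model above, every probe is read on its own. The goal of preserving the copies does not require this, since the probes can be stored and read jointly after the copies have been returned. This raises two questions. What does gentleness cost once the restriction on the readout is removed? And is gentleness then still the same constraint as privacy? We answer the first question for \eqref{eq:test} with $\rho_0=\id/d$, for every size of the readout, and we show that the answer to the second is no.

\subsection{Related Work}

\textbf{State Certification.} Without constraints, $\Theta(d/\epsilon^2)$ copies are necessary and sufficient \citep{OW15,BOW19}. For destructive single-copy measurements the rate is $d^2/\epsilon^2$ if they are fixed \citep{Yu21,LA24}, and $d^{3/2}/\epsilon^2$ if they are randomized or adaptive \citep{BCL20,CHLL22}. \citet{WC26} study destructive measurements on a limited number of copies at a time. In our model it is the probes, and never the copies, that are measured jointly.

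\medskip\noindent
\textbf{Gentleness.} The notion used here and its connection to privacy are due to \citet{AR19}. Locally gentle inference was developed for qubits by \citet{BJS25}, and for certification and estimation in dimension $d$ by \citet{BJS26a,BJS26b}. These three works assume a classical outcome for each copy.

\medskip\noindent
\textbf{Connections to Differential Privacy.} Private channels with quantum output are a standard model \citep{HRF23,AK22}; see \citet{Yos26} for classical input data. \citet{BNL26} show that such channels break entanglement when the privacy parameter is at most $\log\frac d{d-1}$. In that range, single-copy lower bounds therefore apply even to an analyst with quantum memory. Our lower bounds cover constant privacy parameters and give the dependence on that parameter. It is known that a channel can hide every input state and still retain correlations with a reference system \citep{HW12}, and that the latter forces disturbance \citep{KSW08}. Thus an individual private channel need not have a gentle implementation. Our separation concerns a statistical task and applies to all gentle probes.

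Two classical ideas guide the proofs. Our test first estimates a direction and then measures along it, like the interactive procedures of \citet{BB20} and \citet{BRS23}. Our lower bound controls the progress of a test by what has been learned about the alternative, as \citet{ACLST22} do for classical transcripts.

\section{Main Results}

The model is defined in Section~\ref{sec:probes}. In short, each copy is coupled once to a fresh probe, whose choice may depend on earlier classical outcomes. At most $t$ probes are processed coherently. Gentleness and privacy are required for all input states on $\C^d$. The \emph{copy complexity} is the least $n$ for which the sum of the two worst-case error probabilities can be made at most $1/3$. Throughout,
\[
d\ge2,\qquad 0<\alpha\le 1/12,\qquad 0<\epsilon\le\epsilon_0,
\]
where $\epsilon_0$ is a universal constant. The letters $c,C$ denote positive universal constants that may change from line to line.

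\begin{theorem}[Copy complexity of certification]\label{thm:main}
Let $\rho_0=\id/d$ and $t\in\mathbb N\cup\{\infty\}$. For adaptive protocols with $\alpha$-gentle probes and batch size $t$, the copy complexity of \eqref{eq:test} is
\[
\Theta\left(\frac{d^2}{\alpha^2\epsilon^2\sqrt{\min\{t,d\}}}\right).
\]
For fixed probes and $t=\infty$ it is $\Theta(d^2/(\alpha^2\epsilon^2))$. Both statements also hold with $\alpha$-private channels in place of $\alpha$-gentle probes. The upper bounds hold for every $\rho_0$.
\end{theorem}

\noindent\textbf{The Role of the Readout.} The case $t=1$ is that of adaptive gentle measurements. Reading $t$ probes together saves a factor $\sqrt t$ until $t=d$, and more memory does not help further. At that point the rate is the destructive single-copy rate times $1/\alpha^2$; see Table~\ref{tab}. A factor $\sqrt d/\alpha^2$ over unrestricted measurements on all copies is unavoidable.

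\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 & destructive, single copy & gentle measurements & gentle probes, $t=\infty$\\\hline
fixed & $d^2/\epsilon^2$ & $d^3/(\alpha^2\epsilon^2)$ & $d^2/(\alpha^2\epsilon^2)\ ^*$\\\hline
adaptive & $d^{3/2}/\epsilon^2$ & $d^2/(\alpha^2\epsilon^2)\ ^*$ & $d^{3/2}/(\alpha^2\epsilon^2)\ ^*$
\end{tabular}
\caption{Copy complexity for $\rho_0=\id/d$. Starred entries follow from Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

Gentleness and privacy give the same rates in Theorem~\ref{thm:main}, but not in general. Let $P_1,\dots,P_m$ be pairwise anticommuting Hermitian unitaries on $\C^d$. They exist on $\lceil m/2\rceil$ qubits. The \emph{Bloch ball} of dimension $m$ consists of the states
\begin{equation}\label{eq:ball}
\frac1d\Big(\id+\sum_{j=1}^m x_jP_j\Big),\qquad x\in\R^m,\ |x|\le1 .
\end{equation}

\begin{theorem}[Gentleness costs more than privacy]\label{thm:sep}
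Let $4\le m\le\alpha^{-2}$. Consider \eqref{eq:test} with $\rho_0=\id/d$ and $\rho$ in the Bloch ball \eqref{eq:ball}. Denote the adaptive copy complexity by $n_{\rm meas}$ for $\alpha$-gentle probes with $t=1$, by $n_{\rm gent}$ for $\alpha$-gentle probes with $t=\infty$, and by $n_{\rm priv}$ for $\alpha$-private channels with $t=\infty$. Then
\[
n_{\rm meas}=\Theta\Big(\frac{m}{\alpha^2\epsilon^2}\Big),\qquad
n_{\rm priv}=\Theta\Big(\frac{\sqrt m}{\alpha^2\epsilon^2}\Big),
\]
\[
\frac c{\epsilon^2}\left(\frac{\sqrt m}{\alpha^2}+\frac{m}{\alpha^{3/2}\sqrt{\log(e+m\alpha)}}\right)
\le n_{\rm gent}\le
\frac C{\epsilon^2}\left(\frac{\sqrt m}{\alpha^2}+\frac{m}{\alpha^{3/2}}\right).
\]
\end{theorem}

For $m=\lfloor\alpha^{-2}\rfloor$ these are the three rates in the abstract. In particular $n_{\rm gent}/n_{\rm priv}$ is unbounded.

\medskip\noindent
\textbf{Upper Bounds.} \citet{BJS26a} run the RAPPOR mechanism in $d+1$ bases, using separate copies for each basis. We use a probe of $d$ fermionic modes, which contains a report of this type for every basis at once. A joint readout gives a noisy direction correlated with $\rho-\rho_0$, and a second round measures along it.

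\medskip\noindent
\textbf{Lower Bounds against Quantum Memory.} The stored probes do not form a classical transcript. We therefore replace posterior means by operators on the memory and measure them in the Kubo--Mori norm. This reduces the lower bounds to the information carried by one probe. For Theorem~\ref{thm:sep} we also show that every gentle probe splits into an interference term, whose total Fisher information is $O(\alpha)$ in any dimension, and a completely positive term of size $O(\alpha)$.

\section{Background on quantum statistics}

\subsection{Norms}

We write $\norm X_1=\Tr|X|$ and $\norm X_{Tr}=\frac12\norm X_1$. The Frobenius norm $\norm X_F$ comes from $\langle X,Y\rangle=\Tr[X^*Y]$, the operator norm is $\norm X$, and $|x|$ is the Euclidean norm of a vector. For matrices $A_1,\dots,A_m$ put $A(x)=\sum_jx_jA_j$. If they are anticommuting Hermitian unitaries, then $A(x)^2=|x|^2\id$ for real $x$. Consequently $\norm{A(z)}^2\le2|z|^2$ for complex $z$, and $\sum_j\Tr[\rho A_j]^2\le1$ for every state $\rho$.

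\subsection{Relative entropy and the Kubo--Mori norm}

Let $D(\omega\|\omega')=\Tr[\omega(\log\omega-\log\omega')]$, and let $\ell(x,y)=(x-y)/(\log x-\log y)$ be the logarithmic mean. It is homogeneous, increasing in each argument, and at least $\sqrt{xy}$. For $\omega>0$ with eigenvalues $w_a$ and Hermitian $X$, written in an eigenbasis of $\omega$, the Kubo--Mori norm is given by
\[
\norm X_\omega^2=\int_0^\infty\Tr[X(\omega+u)^{-1}X(\omega+u)^{-1}]\,du=\sum_{a,b}\frac{|X_{ab}|^2}{\ell(w_a,w_b)} .
\]
Singular $\omega$ are restricted to their support. This norm does not increase when a channel is applied to $X$ and $\omega$ \citep{Petz96}. The integral shows that $\omega'\ge r\omega$ implies $\norm X_{\omega'}^2\le r^{-1}\norm X_\omega^2$. For a state $\omega$ and traceless $X$, Taylor's formula reads $D(\omega+X\|\omega)=\int_0^1(1-u)\norm X^2_{\omega+uX}\,du$. Hence
\begin{equation}\label{eq:KM}
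D(\omega+X\|\omega)\le\norm X_\omega^2\ \text{ if }\pm X\le\tfrac12\omega,\qquad
D(\omega+X\|\omega)\ge\tfrac14\norm X_\omega^2\ \text{ if }\pm X\le\omega .
\end{equation}
We also use the quantum Fisher information $S_\omega(X)=\sum_{a,b}2|X_{ab}|^2/(w_a+w_b)$.

\subsection{Concentration}

A random Hermitian $d\times d$ matrix $Z$ is \emph{$v$-subgaussian} if $\E e^{\langle X,Z\rangle}\le e^{v\norm X_F^2/2}$ for all Hermitian $X$. It is then centered, and its covariance operator is at most $v$. A union bound over a $1/4$-net of the unit sphere gives, for a universal $C_1$,
\begin{equation}\label{eq:net}
\mathbb P\big(\norm Z>C_1\sqrt{vd}\big)\le1/20 .
\end{equation}
We use two further standard facts \citep{Led01}. If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\E e^{f(g)-\E f(g)}\le e^{L^2/2}$. The standard Gaussian measure conditioned on a cube satisfies the logarithmic Sobolev inequality
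\begin{equation}\label{eq:LSI}
\E[f\log(f/\E f)]\le\tfrac12\E[|\nabla f|^2/f]\qquad\text{for smooth }f>0 .
\end{equation}

\section{Gentle probes}\label{sec:probes}

A \emph{probe} is a channel $\I$ from $\C^d$ to $\C^d\otimes\mathcal K$, with $\mathcal K$ finite-dimensional. The first factor is the returned copy. The analyst keeps $\mathcal K$, whose state is given by the \emph{output channel} $\Phi(\rho)=\Tr_{\C^d}\I(\rho)$.

\begin{definition}\label{def:gentle}
A probe is $\alpha$-gentle if for every state $\rho$ and every $F\ge0$ on $\mathcal K$ with $\Tr[F\Phi(\rho)]>0$,
\[
\norm{\rho-\rho_{\I\to F}}_{Tr}\le\alpha,\qquad\text{where}\quad
\rho_{\I\to F}=\frac{\Tr_{\mathcal K}[(\id\otimes F)\I(\rho)]}{\Tr[F\Phi(\rho)]}.
\]
A channel $\Phi$ is $\alpha$-private if $\Phi(\rho)\le e^\alpha\Phi(\rho')$ for all states $\rho,\rho'$.
\end{definition}

Thus a probe is gentle if every way of reading it yields a gentle measurement. By convexity it suffices to check $F$ of rank one. An $\alpha$-gentle measurement $(M_y)$ in the sense of \citet{BJS26a} is the $\alpha$-gentle probe $\rho\mapsto\sum_yM_y\rho M_y^*\otimes|y\rangle\langle y|$.

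\begin{definition}
An adaptive protocol keeps a classical record, which starts with a random seed, and a finite-dimensional quantum memory. In round $i=1,\dots,n$ it chooses a probe as a function of the record, applies it to copy $i$, and adds the output to the memory. It then applies any instrument with finitely many outcomes to the memory and records the outcome. The decision is a function of the final record.

The batch size is $t$ if the rounds are divided in advance into consecutive batches of at most $t$ rounds, after each of which the memory is empty. The probes are fixed if they do not depend on the record. Private protocols are defined in the same way, with private channels as output channels.
\end{definition}

Given the seed, a final record $y$ determines the output channels $\Phi_{i,y}$ that were used. Its probability has the form
\begin{equation}\label{eq:record}
\Tr\big[F_y\,\big(\Phi_{1,y}(\rho)\otimes\dots\otimes\Phi_{n,y}(\rho)\big)\big],\qquad F_y\ge0 .
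\end{equation}
Contracting $F_y$ with all factors but the $i$-th leaves a positive operator on probe $i$. So, \emph{conditionally on the entire record, each returned copy is within $\alpha$ of $\rho$.} This guarantee concerns each copy separately. A joint readout may correlate the returned copies.

One half of the equivalence with privacy survives, by the argument of \citet{AR19} and \citet{BJS25}. From now on put
\[
\gamma=12\alpha\le1,\qquad\sigma=\Phi(\id/d).
\]

\begin{lemma}\label{lem:priv}
Let $\Phi$ be $\alpha$-private, or the output channel of an $\alpha$-gentle probe. Then $\Phi(\rho)\le(1+\gamma)\Phi(\rho')$ for all states $\rho,\rho'$, and
\begin{equation}\label{eq:priv}
\pm\Phi(X)\le\gamma\norm X_1\,\sigma\qquad\text{for all traceless Hermitian }X .
\end{equation}
\end{lemma}

\begin{proof}
For private channels the first claim follows from $e^\alpha\le1+\gamma$. For a gentle probe fix $F\ge0$. Let $\rho_1,\rho_2$ be orthogonal eigenstates of $\Phi^*(F)$ for its largest and smallest eigenvalues $p_1\ge p_2$. We may assume $p_1>0$. Put $q=p_1/(p_1+p_2)$ and $\rho=(\rho_1+\rho_2)/2$. By linearity and gentleness, $\rho_{\I\to F}$ is within $\alpha$ of $q\rho_1+(1-q)\rho_2$. It is also within $\alpha$ of $\rho$. Hence $q-\frac12\le2\alpha$, which gives $p_1\le\frac{1+4\alpha}{1-4\alpha}p_2\le(1+\gamma)p_2$. As $F$ was arbitrary, the first claim follows.

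In particular $\pm(\Phi(\rho)-\sigma)\le\gamma\sigma$ for every state. Writing $X=\frac12\norm X_1(\rho_+-\rho_-)$ with states $\rho_\pm$ gives \eqref{eq:priv}.
\end{proof}

Gentleness imposes a further constraint. Call traceless Hermitian matrices $U_1,\dots,U_m$ a \emph{normalized system} if $\Tr[U_iU_j]=d\,\delta_{ij}$. The following is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:split}
Let $\Phi$ be the output channel of an $\alpha$-gentle probe. There is a completely positive map $\Phi_2$ with $\Phi_2(\rho)\le10\alpha\,\sigma$ for all states $\rho$, such that $\Phi_1=\Phi-\Phi_2$ satisfies
\[
\sum_{j=1}^mS_\sigma\big(\Phi_1(U_j/d)\big)\le40\alpha\qquad\text{for every normalized system.}
\]
\end{proposition}

\section{Quantum state certification}

This section proves the upper bounds. Put $p=\alpha/3$, so that $\frac{1+p}{1-p}\le e^\alpha$. For Hermitian $A$ with $\norm A\le1$ we use the binary measurement
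\begin{equation}\label{eq:binary}
M_\pm=\sqrt{(\id\pm pA)/2}.
\end{equation}
It is $\alpha$-private. A $\delta$-private measurement with positive operators is $\tanh(\delta/4)$-gentle \citep[Theorem~2]{BJS26a}, so it is also $\alpha$-gentle. The mean of $n$ outcomes, divided by $p$, estimates $\Tr[A\rho]$ without bias and with variance at most $1/(np^2)$.

\subsection{A fermionic probe and its readout}

Let $\mathcal K$ be the exterior algebra of $\C^d$, of dimension $2^d$, with annihilation operators $a_1,\dots,a_d$. A matrix $g$ acts on $\mathcal K$ by $\Gamma(g)=\bigoplus_kg^{\wedge k}$. The map $\Gamma$ preserves products and adjoints, and $\Tr\Gamma(g)=\det(\id+g)$. Moreover $\Gamma(e^X)=e^{N(X)}$ with $N(X)=\sum_{i,j}X_{ij}a_i^*a_j$.

The map $N$ is completely positive, since $N(X)=R(X\otimes\id)R^*$ for the row $R=(a_1^*,\dots,a_d^*)$. The eigenvalues of $N(\rho)$ are the subset sums of the eigenvalues of $\rho$. So $0\le N(\rho)\le\id$ and $\Tr N(\rho)=2^{d-1}$ for every state. Define the probe and its output channel by
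\begin{equation}\label{eq:fermi}
\I(\rho)=(1-p)\,\rho\otimes\frac{\id}{2^d}+p\,\frac\id d\otimes\frac{2N(\rho)}{2^d},\qquad
\Phi(\rho)=\frac{(1-p)\id+2pN(\rho)}{2^d}.
\end{equation}
Given any $F\ge0$, the second term of $\I(\rho)$ has conditional weight at most $2p/(1+p)\le\alpha$, so the probe is $\alpha$-gentle. Also $(1-p)\id\le2^d\Phi(\rho)\le(1+p)\id$, so $\Phi$ is $\alpha$-private. Measuring the occupation numbers in any basis gives a unary-encoding report for that basis, a variant of RAPPOR \citep{WBLJ17}.

\begin{lemma}\label{lem:read}
Let $1\le s\le\min\{d,n\}$. From $n$ probes \eqref{eq:fermi}, read out in batches of size $s$, one can compute a Hermitian $\hat\rho$ such that $\hat\rho-\rho$ is $v$-subgaussian with $v=Cd/(ns\alpha^2)$, for every state $\rho$.
\end{lemma}

\begin{proof}
We use a joint measurement with Gaussian pointers, in the manner of \citet{AK65}. Let $\mathbb H$ be the Euclidean space of traceless Hermitian matrices. Let $f(\xi)\propto e^{-d\norm\xi_F^2}$ be normalized so that $f^2$ is the density of a Gaussian $\xi\in\mathbb H$ with covariance $1/(4d)$. On $s$ probes define
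\[
M_y=(2\pi)^{-(d^2-1)/2}\int_{\mathbb H}e^{i\langle y,\xi\rangle}f(\xi)\,\Gamma(e^{-i\xi})^{\otimes s}\,d\xi,\qquad y\in\mathbb H .
\]
By Plancherel's theorem $\int M_y^*M_y\,dy=\id$. Let $Y$ be the outcome of this measurement and fix $X\in\mathbb H$. The integrand is entire in $\xi$ and has Gaussian decay when $\operatorname{Im}\xi$ is bounded. We shift the contour by $iX/2$, use $|f(\xi+iX/2)|^2=f(\xi)^2e^{d\norm X_F^2/2}$, and apply Plancherel again. This gives
\begin{equation}\label{eq:mgf}
\E e^{\langle X,Y\rangle}=e^{d\norm X_F^2/2}\;\E_\xi\big(\Tr[\Phi(\rho)\Gamma(G)]\big)^s,\qquad G=g^*g,\quad g=e^{X/2-i\xi}.
\end{equation}
Differentiating $\det(\id+e^{u\rho}G)$ at $u=0$ gives $\Tr[N(\rho)\Gamma(G)]=\det(\id+G)\Tr[\rho\,G(\id+G)^{-1}]$. Therefore
\begin{equation}\label{eq:char}
\Tr[\Phi(\rho)\Gamma(G)]=2^{-d}\Tr\Gamma(G)\cdot\big(1+p\Tr[\rho T]\big),\qquad T=(G-\id)(G+\id)^{-1}.
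\end{equation}

For the first factor, apply $\norm{e^A}_F\le\norm{e^{(A+A^*)/2}}_F$ \citep[Theorem~IX.3.1]{Bha97} to $A=N(X/2-i\xi)$. Since $X$ is traceless,
\[
2^{-d}\Tr\Gamma(G)\le2^{-d}\det(\id+e^X)=\det\cosh(X/2)\le e^{\norm X_F^2/8}.
\]

For the second factor, let $X_u=e^{iu\xi}Xe^{-iu\xi}$ and $\bar X=\int_0^1X_u\,du$. The matrix $h(u)=e^{iu\xi}e^{u(X/2-i\xi)}$ solves $h'=X_uh/2$ with $h(0)=\id$, and $G=h(1)^*h(1)$. If $\norm X\le1$, the Dyson series gives $\norm{G-\id-\bar X}\le C\norm X^2$ uniformly in $\xi$, and hence
\[
\norm{T-\bar X/2}\le C\norm X^2 .
\]
This bound also holds if $\norm X>1$, because $\norm T\le1$ and $\norm{\bar X}\le\norm X$. So the $s$-th power of \eqref{eq:char} is at most $\exp(\frac{sp}2\Tr[\rho\bar X]+Cs\norm X_F^2)$.

The linear map $X\mapsto\E_\xi\bar X$ commutes with unitary conjugation. By Schur's lemma $\E_\xi\bar X=c_dX$ for a number $c_d$. We have $\E\xi^2\le\id/4$, so $\E\norm{[\xi,X]}_F^2\le\norm X_F^2$. Together with
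\[
\langle X,X_u\rangle=\norm X_F^2-\tfrac12\norm{X_u-X}_F^2\ge\norm X_F^2-\tfrac{u^2}2\norm{[\xi,X]}_F^2
\]
this gives $c_d\ge5/6$. The function $\xi\mapsto\Tr[\rho\bar X]$ is $\norm X$-Lipschitz in the Frobenius norm. Gaussian concentration, \eqref{eq:mgf} and $s\le d$ now yield
\[
\E\exp\Big\langle X,\;Y-\frac{spc_d}2\Big(\rho-\frac\id d\Big)\Big\rangle\le\exp\Big(C\Big(d+s+\frac{s^2}d\Big)\norm X_F^2\Big)\le e^{3Cd\norm X_F^2}.
\]
Let $\hat\rho$ be the average of $\id/d+2Y/(spc_d)$ over $\lfloor n/s\rfloor$ independent batches. As $\hat\rho-\rho$ is traceless, the resulting bound extends to all Hermitian $X$.
\end{proof}

This readout has continuous outcomes. Rounding them to a sufficiently large and fine finite grid changes $\hat\rho$ arbitrarily little outside an event of arbitrarily small probability, uniformly in $\rho$. We ignore this rounding below.

\subsection{A two-stage certification algorithm}

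\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\rho_0$ be arbitrary and $\Delta=\rho-\rho_0$. Under $H_1$ we have $\norm\Delta_F^2\ge4\epsilon^2/d$. Put $s=\min\{t,d\}$ and $n=\lceil Kd^2/(\alpha^2\epsilon^2\sqrt s)\rceil$ for a large constant $K$. Let $v$ be as in Lemma~\ref{lem:read} and $\tau=C_1\sqrt{vd}$. The test uses $2n$ copies.
\begin{enumerate}
\item Compute $X=\hat\rho-\rho_0$ from the first $n$ copies. Reject if $\norm X>\tau$.
\item Otherwise apply \eqref{eq:binary} with $A=X/\tau$ to the other $n$ copies. Reject if and only if the resulting estimate of $\Tr[A\Delta]$ exceeds $b=\epsilon^2/(d\tau)$.
\end{enumerate}
Conditionally on the first stage, the estimate in the second stage has error at least $b$ with probability at most
\[
\frac1{np^2b^2}\le\frac{Cd^4}{sn^2\alpha^4\epsilon^4}\le\frac C{K^2}.
\]
Under $H_0$ the first stage rejects with probability at most $1/20$, by \eqref{eq:net}. Under $H_1$, Chebyshev's inequality gives $\langle X,\Delta\rangle\ge\norm\Delta_F^2/2$ except with probability $4v/\norm\Delta_F^2\le C/K$. In that case either the first stage rejects or $\Tr[A\Delta]\ge2b$. For large $K$ the sum of the errors is at most $1/3$.

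For fixed probes take $s=d$ and two independent estimates $\hat\rho_1,\hat\rho_2$ from $n$ copies each. The statistic $\langle\hat\rho_1-\rho_0,\hat\rho_2-\rho_0\rangle$ has mean $\norm\Delta_F^2$ and variance at most $2v\norm\Delta_F^2+d^2v^2$, where $v=C/(n\alpha^2)$. Thresholding at $2\epsilon^2/d$ succeeds once $v\le c\epsilon^2/d^2$, that is, for $n\ge Cd^2/(\alpha^2\epsilon^2)$.
\end{proof}

\subsection{Algorithms for the Bloch ball}

Both the private and the gentle algorithm produce outputs of the following form.

\begin{lemma}\label{lem:U}
Let $B_1,\dots,B_k$ be a normalized system on $\C^r$. Given copies of $(\id+B(\mu))/r$, where $\norm{B(\mu)}\le1$, one can test $\mu=0$ against $|\mu|\ge\delta$, for $\delta\le1$, with error sum at most $1/5$ using $C\sqrt k/\delta^2$ copies.
\end{lemma}

\begin{proof}
Let $\bar B_j$ and $\bar B_j'$ be the averages of $B_j$ over two groups of $n$ copies. Measure the observable $\sum_j\bar B_j\otimes\bar B_j'$, whose mean is $|\mu|^2$. With $\xi_j=\bar B_j-\mu_j$ and $\xi'_j=\bar B_j'-\mu_j$, its deviation from the mean is $\sum_j(\mu_j\xi_j+\mu_j\xi_j'+\xi_j\otimes\xi_j')$. The state is at most $2\,\id/r$, so the Hermitian covariance matrix $\Sigma$ of $B_1,\dots,B_k$ satisfies $0\le\Sigma\le2$. Each of the first two sums therefore has second moment at most $2|\mu|^2/n$. The third has second moment $n^{-2}\sum_{i,j}\Sigma_{ij}^2\le4k/n^2$. Threshold at $\delta^2/2$ and apply Chebyshev's inequality.
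\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sep}]
Write $\rho=(\id+P(x))/d$. The alternative is $|x|>2\epsilon$.

\emph{Private channels.} Independent GUE matrices converge strongly to free semicircular elements $s_j$: the norms of polynomials with fixed matrix coefficients converge almost surely \citep{HT05}. For Hermitian $A_j$, writing $s_j$ as the sum of a creation and an annihilation operator on the full Fock space gives $\norm{\sum_jA_j\otimes s_j}\le2\norm{\sum_jA_j^2}^{1/2}$. Centering and orthonormalizing the GUE matrices changes them by $o(1)$ in norm. Using a finite net for $z$, we obtain for large $r$ a normalized system $B_1,\dots,B_m$ on $\C^r$ with
\[
\norm{B(z)}\le3|z|\quad(z\in\R^m),\qquad\Big\|\sum_jP_j^T\otimes B_j\Big\|\le3\sqrt m .
\]
Let $\lambda=\alpha/9$ and $\Phi(X)=\big(\Tr[X]\id+\lambda\sum_j\Tr[P_jX]B_j\big)/r$. Its Choi matrix $(\id+\lambda\sum_jP_j^T\otimes B_j)/r$ is positive because $m\le\alpha^{-2}$. On every input state the output lies between $(1-p)\id/r$ and $(1+p)\id/r$. So $\Phi$ is an $\alpha$-private channel. Lemma~\ref{lem:U} with $\mu=\lambda x$ bounds $n_{\rm priv}$.

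\emph{Gentle probes.} Let $k=\min\{m,\lfloor1/\alpha\rfloor\}$. Use the seed to draw a uniformly random orthonormal frame $o_1,\dots,o_k$ in $\R^m$. Put $Q_l=P(o_l)$ and $x'_l=o_l\cdot x$. The $Q_l$ are anticommuting Hermitian unitaries. The ratio $|x'|^2/|x|^2$ is distributed as $\sum_{l\le k}g_l^2/\sum_{l\le m}g_l^2$ for independent standard Gaussians, so it is at least $ck/m$ with probability at least $9/10$.

Let $B_1,\dots,B_k$ be traceless anticommuting Hermitian unitaries on $\C^r$ with $r=2^k$. Define
\[
W=\id+\frac p2\sum_{l=1}^kQ_l\otimes B_l,\qquad\I(\rho)=\frac{W(\rho\otimes\id/r)W}{1+p^2k/4}.
\]
This map is completely positive, and it is trace preserving because the $B_l$ form a normalized system. For any state $\rho$ and any unit vector $\phi\in\C^r$, the state conditioned on $F=\phi\phi^*$ is proportional to $\rho+E$, where
\[
E=\frac p2\big(Q(b)\rho+\rho Q(b)\big)+\frac{p^2}4\sum_{l,l'}G_{ll'}Q_l\rho Q_{l'},\qquad b_l=\phi^*B_l\phi,\quad G_{ll'}=\phi^*B_lB_{l'}\phi .
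\]
Here $|b|\le1$, and $G\ge0$ has trace $k$. Diagonalizing $G$ and using $\norm{Q(z)}^2\le2|z|^2$ shows that the double sum is positive with trace at most $2k$. Thus $\norm E_1\le p+p^2k/2\le\alpha/2$. The conditional state is within trace distance $\norm E_1/(1-\norm E_1)\le\alpha$ of $\rho$, so the probe is $\alpha$-gentle.

Since $m\ge4$, conjugation by a further generator shows that $\Tr[P_iP_jP_l]=0$ for all $i,j,l$. On the Bloch ball we therefore have $\Tr[Q_l\rho Q_{l'}]=\delta_{ll'}$, and the output is exactly $(\id+B(\mu))/r$ with $\mu=px'/(1+p^2k/4)$. Lemma~\ref{lem:U} gives $n_{\rm gent}\le Cm/(\sqrt k\,\alpha^2\epsilon^2)$, which is the claim.

\emph{Gentle measurements.} Draw a frame with $k=1$ and apply \eqref{eq:binary} with $A=Q_1$. Under $H_1$ we have $|\Tr[Q_1\rho]|\ge c\epsilon/\sqrt m$ with probability at least $9/10$. Hence $Cm/(\alpha^2\epsilon^2)$ copies suffice.
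\end{proof}

\section{Optimality of the algorithms}

\subsection{Local alternatives}

Let $U_1,\dots,U_m$ be a normalized system. For Theorem~\ref{thm:main} it will have $m\ge(d^2-1)/2$. For Theorem~\ref{thm:sep} we take $U_j=P_j$. Let $\theta_1,\dots,\theta_m$ be independent standard Gaussians conditioned on $[-1,1]$, and put
\[
\rho_\theta=\frac{\id+\eta\,U(\theta)}d,\qquad\eta=\frac{C_0\epsilon}{\sqrt m}.
\]
As in \citet{LA24}, most $\rho_\theta$ belong to the alternative. Indeed $U(\theta)$ is $d$-subgaussian by Hoeffding's lemma. In the first case \eqref{eq:net} then gives $\norm{U(\theta)}\le C\sqrt m$ with probability at least $19/20$. In the second case this bound always holds. Markov's inequality for the number of coordinates with $|\theta_j|\le1/80$ gives $|\theta|^2\ge cm$ with probability at least $19/20$. On both events, H\"older's inequality yields $\norm{U(\theta)/d}_1\ge|\theta|^2/\norm{U(\theta)}\ge c\sqrt m$. Choose $C_0$ large and then $\epsilon_0$ small. With probability at least $9/10$, $\rho_\theta$ is then a state that satisfies $H_1$.

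We do not need to condition on this event. We have $\norm{U(z)/d}_1\le|z|$ for real $z$, and we may assume $C_0\epsilon_0\le1/2$. By \eqref{eq:priv}, every admissible output channel satisfies
\begin{equation}\label{eq:half}
\tfrac12\sigma\le\Phi(\rho_\theta)\le\tfrac32\sigma\qquad\text{for all }\theta\in[-1,1]^m .
\end{equation}
So the state of the record and memory is well defined for every $\theta$, even if $\rho_\theta$ is not positive, and its support does not depend on $\theta$.

Let $\mathbb P_0$ be the law of the final record under $H_0$, and let $\bar{\mathbb P}$ be its law averaged over $\theta$. A protocol with error sum at most $1/3$ distinguishes these laws with error sum below $1/2$. This remains true for some value of the seed, which we now fix. Pinsker's inequality gives
\begin{equation}\label{eq:need}
D(\bar{\mathbb P}\|\mathbb P_0)\ge1/2 .
\end{equation}

\subsection{An information inequality for protocols with quantum memory}

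For an output channel $\Phi$, restricted to the support of $\sigma$, put $L_j=\sigma^{-1/2}\Phi(U_j/d)\sigma^{-1/2}$. Define real symmetric $m\times m$ matrices $H$ and $J$ by
\[
z^THz=\Tr[\sigma L(z)^2],\qquad z^TJz=\norm{\Phi(U(z)/d)}_\sigma^2 .
\]
For a measurement, both are the matrix of the super-operator $\mathcal H$ of \citet{BJS26a}. In general, $xy/\ell(x,y)\le(x+y)/2$ and \eqref{eq:priv} give
\begin{equation}\label{eq:JH}
0\le J\le H\le\gamma^2\id .
\end{equation}

\begin{proposition}\label{prop:info}
Consider an adaptive protocol whose output channels all satisfy \eqref{eq:priv} and $\Tr J\le\kappa$. Suppose that $n\eta^2\gamma^2\le1$. Then the following hold.
\begin{enumerate}
\item[(i)] $D(\bar{\mathbb P}\|\mathbb P_0)\le Cn^2\eta^4\gamma^2\kappa$.
\item[(ii)] If the batch size is $t<\infty$, then $D(\bar{\mathbb P}\|\mathbb P_0)\le Cn\eta^4\gamma^2\big(nt\gamma^2+(t-1)\kappa\big)$.
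\item[(iii)] If the probes are fixed, with matrices $H_1,\dots,H_n$, then $D(\bar{\mathbb P}\|\mathbb P_0)\le Cn\eta^4\kappa\,\norm{\sum_iH_i}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\omega_\theta=\bigoplus_h\omega_{\theta,h}$ be the state of the record $h$ and the memory before some round. Put
\[
\bar\omega=\E\,\omega_\theta,\qquad Y_j=\E[\theta_j\omega_\theta],\qquad I=\E\,D(\omega_\theta\|\bar\omega).
\]
We follow $I$ and $D(\bar\omega\|\omega_0)$ through the protocol. Both start at zero, and neither increases when an instrument is applied to the memory. It remains to study the addition of a probe. This produces $\omega'_\theta=\bigoplus_h\omega_{\theta,h}\otimes\Phi_h(\rho_\theta)$, with average $\bar\omega'$ and information $I'$. Put $\zeta=\bigoplus_h\bar\omega_h\otimes\sigma_h$.

\emph{Step 1: the $Y_j$ are controlled by $I$.} Given $\theta$, draw independent signs $s_j$ with means $\theta_j$. Unconditionally they are independent and uniform, and the state given $s_j=\pm1$ is $\bar\omega\pm Y_j$. By data processing, $I$ is at least the mutual information between $(s_1,\dots,s_m)$ and the system. By independence and strong subadditivity, this is at least the sum of the mutual informations of the individual signs. The second inequality in \eqref{eq:KM} therefore gives
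\begin{equation}\label{eq:step1}
\sum_j\norm{Y_j}_{\bar\omega}^2\le4I .
\end{equation}

\emph{Step 2: the growth of the divergence.} In each block, $\log\zeta-\log\omega_0'$ equals $(\log\bar\omega_h-\log\omega_{0,h})\otimes\id$. Hence
\[
D(\bar\omega'\|\omega'_0)=D(\bar\omega\|\omega_0)+D(\bar\omega'\|\zeta).
\]
Here $\bar\omega'=\zeta+Z$ with $Z=\eta\bigoplus_h\sum_jY_{j,h}\otimes\sigma_h^{1/2}L_{j,h}\sigma_h^{1/2}$. By \eqref{eq:half} we have $\pm Z\le\zeta/2$, so $D(\bar\omega'\|\zeta)\le\norm Z_\zeta^2$.

Consider one block and suppress $h$. Use eigenbases of $\bar\omega$ and $\sigma$, with eigenvalues $w_a$ and $\sigma_k$. Then
\[
\frac{\sigma_k\sigma_l}{\ell(w_a\sigma_k,w_b\sigma_l)}\le\frac{\sigma_k\sigma_l}{\min\{\sigma_k,\sigma_l\}\,\ell(w_a,w_b)}\le\frac{\sigma_k+\sigma_l}{\ell(w_a,w_b)}.
\]
For fixed $a,b$ write $((Y_j)_{ab})_j=x+iy$ with $x,y\in\R^m$, and put $K=L(x)+iL(y)$. Then
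\[
\sum_{k,l}(\sigma_k+\sigma_l)|K_{kl}|^2=\Tr[\sigma(KK^*+K^*K)]=2(x^THx+y^THy).
\]
Define the real symmetric matrix $G_h\ge0$ by $z^TG_hz=\norm{\sum_jz_jY_{j,h}}^2_{\bar\omega_h}$. Summing over $a,b,h$, and then using \eqref{eq:JH} and \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
D(\bar\omega'\|\omega_0')-D(\bar\omega\|\omega_0)\le2\eta^2\sum_h\Tr[H_hG_h]\le8\eta^2\gamma^2I .
\end{equation}

\emph{Step 3: the growth of the information.} The average state minimizes the average relative entropy. With \eqref{eq:KM} and \eqref{eq:half} this gives
\[
I'\le\E\,D(\omega'_\theta\|\zeta)=I+\E\,D(\Phi_h(\rho_\theta)\|\sigma_h)\le I+\eta^2\,\E[\theta^TJ_h\theta].
\]
The last two expectations are over the joint law of $\theta$ and $h$, which are dependent. Put $\lambda=1/(4\gamma^2)$. For a fixed $J$ and an independent standard Gaussian vector $g$, Hoeffding's lemma gives
\[
\E e^{\lambda\theta^TJ\theta}=\E e^{\sqrt{2\lambda}\,g^TJ^{1/2}\theta}\le\E e^{\lambda g^TJg}=\det(\id-2\lambda J)^{-1/2}\le e^{2\lambda\kappa}.
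\]
The mutual information between $\theta$ and $h$ is at most $I$. So the Donsker--Varadhan inequality yields $\lambda\,\E[\theta^TJ_h\theta]\le I+2\lambda\kappa$. Hence
\begin{equation}\label{eq:step3}
I'\le(1+4\eta^2\gamma^2)I+2\eta^2\kappa .
\end{equation}
Since $n\eta^2\gamma^2\le1$, it follows that $I\le2e^4n\eta^2\kappa$ at all times. Summing \eqref{eq:step2} over the rounds proves (i).

\emph{Step 4: batches.} At the end of a batch the state is a classical distribution $q_\theta(h)$. We bound its mutual information by its Fisher information, as in \citet{ALPC19}. Applying \eqref{eq:LSI} to each function $\theta\mapsto q_\theta(h)$ and summing gives
\[
I\le\tfrac12\,\E|\nabla_\theta\log q_\theta(h)|^2 .
\]
Given the past, the probability of the outcomes of a batch of length $t'\le t$ has the form \eqref{eq:record} with $t'$ factors. By \eqref{eq:priv} and \eqref{eq:half}, the derivative of a factor $\Phi(\rho_\theta)$ in any unit direction lies between $\pm2\eta\gamma\,\Phi(\rho_\theta)$. So the score of the batch has Euclidean norm at most $2\eta\gamma t'$. For fixed $\theta$ the scores of successive batches are martingale differences. Thus $I\le2nt\eta^2\gamma^2$ at the end of every batch.

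Each round starts at most $t-1$ rounds after the start of its batch. By \eqref{eq:step3}, $I\le2e^4\eta^2(nt\gamma^2+(t-1)\kappa)$ before every round. Summing \eqref{eq:step2} proves (ii).

\emph{Step 5: fixed probes.} All instruments can now be postponed to the end, so the record is trivial until then. Let $G^{(i)}$ be the matrix of Step 2 after $i$ probes. Monotonicity of the Kubo--Mori norm under partial traces gives $G^{(i)}\le G^{(n)}$. By the first inequality in \eqref{eq:step2},
\[
D(\bar{\mathbb P}\|\mathbb P_0)\le2\eta^2\sum_i\Tr[H_iG^{(n)}]\le2\eta^2\Big\|\sum_iH_i\Big\|\Tr G^{(n)}.
\]
Steps 1 and 3 give $\Tr G^{(n)}\le Cn\eta^2\kappa$, which proves (iii).
\end{proof}

\subsection{The information in one probe}

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(i)] If $\Phi$ satisfies \eqref{eq:priv}, then $\Tr J\le\Tr H\le\gamma^2\min\{m,3d\}$.
\item[(ii)] If $\Phi$ is the output channel of an $\alpha$-gentle probe and $U_j=P_j$, then
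\[
\Tr J\le C\big(\alpha\log(e+m\alpha)+\alpha^2\sqrt m\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bound $m\gamma^2$ follows from \eqref{eq:JH}. For the other bound, extend the system to a basis of the traceless Hermitian matrices. This can only increase $\Tr H$, which is then independent of the basis. Choose $d-1$ diagonal matrices together with the $d(d-1)$ matrices $\sqrt{d/2}\,(E_{ab}+E_{ba})$ and $i\sqrt{d/2}\,(E_{ab}-E_{ba})$ for $a<b$, where $E_{ab}$ are the matrix units. The former satisfy $\norm{U/d}_1^2\le1$ and the latter $\norm{U/d}_1^2=2/d$. By \eqref{eq:priv}, $\Tr H\le3(d-1)\gamma^2$.

(ii) Write $\Phi=\Phi_1+\Phi_2$ as in Proposition~\ref{prop:split}. By the triangle inequality it suffices to treat the two terms separately.

\emph{The interference term.} Let $Z_j=\Phi_1(P_j/d)$. The matrix $P_j/d$ is half the difference of two states, so $\pm Z_j\le(\gamma+5\alpha)\sigma$. It follows that $\Tr[Z_j\sigma^{-1}Z_j]\le(17\alpha)^2$. For $x\ge y>0$ and $R\ge1$,
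\[
\frac{x+y}{\ell(x,y)}\le2+\log\frac xy\le2+\log R+\frac x{Ry},\qquad\text{so}\qquad
\frac1{\ell(x,y)}\le\frac{2+\log R}{x+y}+\frac1R\Big(\frac1x+\frac1y\Big).
\]
Taking $R=e+m\alpha$ and using Proposition~\ref{prop:split},
\[
\sum_j\norm{Z_j}_\sigma^2\le\Big(1+\frac{\log R}2\Big)\sum_jS_\sigma(Z_j)+\frac2R\sum_j\Tr[Z_j\sigma^{-1}Z_j]\le C\alpha\log(e+m\alpha).
\]

\emph{The completely positive term.} Put $\Psi(X)=\sigma^{-1/4}\Phi_2(X)\sigma^{-1/4}$ and $\beta=10\alpha$. For states we have $0\le\Psi(\rho)\le\beta\sigma^{1/2}$, so $\norm{\Psi(\rho)}_F\le\beta$. For unitary $u$ define $q(u)=\norm{\Psi(u/d)}_F^2$. Since $\ell(x,y)\ge\sqrt{xy}$, we have $\norm{\Phi_2(P_j/d)}_\sigma^2\le q(P_j)$.

If $K_a$ are Kraus operators of $\Psi$, then
\[
q(u)=d^{-2}\sum_{a,b}\langle uK_a^*K_bu^*,K_a^*K_b\rangle .
\]
Thus $q(u)=\langle\pi(u)w,w\rangle$ for a unitary representation $\pi$ and a vector $w$. The Cauchy--Schwarz inequality for $w$ and $\sum_j\pi(P_j)w$ gives
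\begin{equation}\label{eq:CS}
\Big(\sum_jq(P_j)\Big)^2\le q(\id)\sum_{j,k}q(P_jP_k),\qquad q(\id)\le\beta^2 .
\end{equation}
Divide the pairs $j<k$ into $m$ classes according to $j+k$ modulo $m$. Pairs in one class are disjoint. The corresponding Hermitian unitaries $W=iP_jP_k$ therefore commute and form a normalized system. Let $\psi_1,\dots,\psi_d$ be a common orthonormal eigenbasis, with eigenvalues $W(a)$. Then $\Psi(W/d)=\frac1d\sum_aW(a)\Psi(\psi_a\psi_a^*)$, and the functions $a\mapsto W(a)$ are orthonormal for the uniform measure. Bessel's inequality yields
\[
\sum_{W\text{ in one class}}q(W)\le\frac1d\sum_a\norm{\Psi(\psi_a\psi_a^*)}_F^2\le\beta^2 .
\]
The double sum in \eqref{eq:CS} is thus at most $3m\beta^2$, and $\sum_jq(P_j)\le\beta^2\sqrt{3m}$.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:sep}]
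If $n\eta^2\gamma^2>1$, then $n\ge cm/(\alpha^2\epsilon^2)$, which implies each of the claimed bounds. So assume that $n\eta^2\gamma^2\le1$. Lemma~\ref{lem:priv}, Proposition~\ref{prop:info}(i) and \eqref{eq:need} give
\begin{equation}\label{eq:master}
n\ge\frac{c\,m}{\alpha\epsilon^2\sqrt\kappa}.
\end{equation}

For Theorem~\ref{thm:main} take $m=d^2-1$ and $\kappa=3d\gamma^2$, by Lemma~\ref{lem:kappa}(i). Then \eqref{eq:master} gives $n\ge cd^{3/2}/(\alpha^2\epsilon^2)$ for every $t$. In particular $n\ge cd$. For finite $t$, the bound in Proposition~\ref{prop:info}(ii) is therefore at most $Cn^2t\eta^4\gamma^4$. This gives $n\ge cd^2/(\alpha^2\epsilon^2\sqrt t)$.

For fixed probes, first form $\frac1n\sum_iH_i$ for a full basis. Its trace is at most $3d\gamma^2$, so its $m=\lceil(d^2-1)/2\rceil$ smallest eigenvalues are at most $8\gamma^2/d$. Following \citet{LA24}, take the corresponding eigenvectors as the system $U_1,\dots,U_m$. Proposition~\ref{prop:info}(iii) gives $D(\bar{\mathbb P}\|\mathbb P_0)\le Cn^2\eta^4\gamma^4$, and hence $n\ge cd^2/(\alpha^2\epsilon^2)$.

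For Theorem~\ref{thm:sep}, Proposition~\ref{prop:info}(ii) with $t=1$ gives $n_{\rm meas}\ge cm/(\alpha^2\epsilon^2)$. Taking $\kappa=m\gamma^2$ in \eqref{eq:master} shows that $n_{\rm priv}$ and $n_{\rm gent}$ are at least $c\sqrt m/(\alpha^2\epsilon^2)$. Finally, $m\le\alpha^{-2}$ implies $\alpha^2\sqrt m\le\alpha$. For gentle probes, Lemma~\ref{lem:kappa}(ii) then allows $\kappa=C\alpha\log(e+m\alpha)$, and \eqref{eq:master} gives the remaining term.
\end{proof}

Some questions remain open. Our $d^{3/2}$ algorithm uses one round of adaptivity, and we do not know whether a shared random seed alone suffices. In Theorem~\ref{thm:sep} we have not closed the logarithmic gap or determined the rates for $m>\alpha^{-2}$.

\appendix
\section{Proof of Proposition~\ref{prop:split}}\label{app}

Take a Stinespring isometry $V:\C^d\to\C^d\otimes\mathcal K\otimes\mathcal E$ of the probe. Separating the multiples of the identity, write
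\[
V=\id\otimes e+V',\qquad V'=\sum_\nu A_\nu\otimes f_\nu,\qquad\Tr A_\nu=0,
\]
where $e\in\mathcal K\otimes\mathcal E$ and $(f_\nu)$ is an orthonormal basis of that space. Define the completely positive map $\Phi_2(X)=\Tr_{\C^d\otimes\mathcal E}[V'XV'^*]$.

\medskip\noindent
\emph{The bound on $\Phi_2$.} Fix $F\ge0$ on $\mathcal K$, extended by the identity on the other factors, and put $b=2\alpha\Tr[F\sigma]$. Let $\psi$ be a unit vector. By gentleness, the conditional state of the input $\psi\psi^*$ has weight at most $\alpha$ on $\psi^\perp$. The term $\id\otimes e$ does not contribute to this weight. By Lemma~\ref{lem:priv},
\begin{equation}\label{eq:perp}
\big|\big((\id-\psi\psi^*)\otimes F^{1/2}\big)V'\psi\big|^2\le\alpha\Tr[F\Phi(\psi\psi^*)]\le b .
\end{equation}
Define the vector $w(\phi,\psi)=(\phi^*\otimes F^{1/2})V'\psi$. By \eqref{eq:perp}, $|w(\phi,\psi)|\le\sqrt b$ for all orthonormal $\phi,\psi$. For such a pair put $\chi_\pm=(\psi\pm\phi)/\sqrt2$. Then
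\[
w(\psi,\psi)-w(\phi,\phi)=w(\chi_-,\chi_+)+w(\chi_+,\chi_-),
\]
so this difference has norm at most $2\sqrt b$. Average over $\phi$ in an orthonormal basis that contains $\psi$. The average of $w(\phi,\phi)$ vanishes because the $A_\nu$ are traceless, and hence $|w(\psi,\psi)|\le2\sqrt b$. Adding the component along $\psi$ to \eqref{eq:perp} gives
\[
\Tr[F\Phi_2(\psi\psi^*)]\le5b=10\alpha\Tr[F\sigma].
\]
This holds for all $F$ and $\psi$, so $\Phi_2(\rho)\le10\alpha\sigma$ for every state.

\medskip\noindent
\emph{The bound on $\Phi_1$.} For Hermitian $X$ put $u_X=\sum_\nu\Tr[A_\nu X]f_\nu$. Expanding $VXV^*$ gives
\[
\Phi_1(X)=\Tr_{\mathcal E}\big[\Tr[X]\,ee^*+u_Xe^*+eu_X^*\big].
\]
Since $u_{\id}=0$, we have $\sigma\ge\Tr_{\mathcal E}[ee^*]$. Now let $X$ be traceless and $Z=\Phi_1(X)$. The outputs of $\Phi$ and $\Phi_2$ are supported in the support of $\sigma$, and so is $Z$. In an eigenbasis of $\sigma$, define the Hermitian matrix $B_{kl}=2Z_{kl}/(\sigma_k+\sigma_l)$ on that support. It satisfies $\Tr[BZ]=\Tr[\sigma B^2]=S_\sigma(Z)$. Therefore
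\[
S_\sigma(Z)=2\operatorname{Re}\big(e^*(B\otimes\id)u_X\big)\le2|u_X|\sqrt{\Tr[\sigma B^2]}=2|u_X|\sqrt{S_\sigma(Z)},
\]
that is, $S_\sigma(Z)\le4|u_X|^2$. For a normalized system, Bessel's inequality gives
\[
\sum_j|u_{U_j/d}|^2\le\frac1d\sum_\nu\norm{A_\nu}_F^2=\Tr\Phi_2(\id/d)\le10\alpha .
\]
Combining the last two bounds proves the proposition. \qed

\end{document}
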